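# Twisted perfectly matched layers and the scalability of Schwarz methods for Maxwell's equations in a lossless waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a chain of $N$ subdomains, the parallel Schwarz method with infinitely thick perfectly matched layers (PMLs) terminates after $N$ steps. With finite layers backed by a conductor, and no absorption, it diverges for large $N$ whenever a mode propagates, apart from exceptional lengths. We show that changing the closure of the layers removes this divergence. We glue the two outer faces of the $l$-th subdomain to each other with the phase $e^{2\pi\imath l\alpha}$, where $\alpha=(\sqrt5-1)/2$. The analysis is at the continuous level, for a straight homogeneous waveguide of general cross-section, away from cut-off. Let $\varrho<1$ be the largest modal reflection factor of the usual PML. On the infinite guide, the new iteration is power bounded for every PML, however weak. On a PML-terminated guide with any $N\ge3$, the parallel error is at most $3(20\varrho)^{n/(N+1)-1}$ times its initial value if $\varrho<1/20$. The double sweep converges at the rate $40\varrho$, independently of $N$, if $\varrho<1/40$. Rational values of $\alpha$ generically give error growth exponential in $N$.

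**Keywords:** Maxwell's equations · Schwarz methods · Perfectly matched layers · Weak scalability · Waveguides · Quasi-periodicity

## 1 Introduction

Iterative solvers for time-harmonic waves must carry information over long distances without the help of coercivity. In a Schwarz method, this task falls to the transmission conditions. On a chain of $N$ subdomains, exact Dirichlet-to-Neumann conditions make the parallel iteration terminate after $N$ steps [10]. In practice they are often replaced by PMLs, an idea that goes back to [14] and also underlies sweeping methods [3, 13].

For a fixed strip decomposition of the free-space Helmholtz problem, PML transmission leaves an error $O(k^{-\infty})$ after $N$ parallel steps or one double sweep [5]. The recent computations in [15] increase the number of subdomains, and they also let the layer thickness, in wavelengths, grow logarithmically. Long chains are studied by Fourier analysis in [6], and by limiting spectra in [1], where scalability comes from absorption. A convergence theory for Maxwell's equations with impedance transmission is developed in [2].

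Our starting point is the work of Dolean, Tonnoir and Tournier [4] on Maxwell waveguides. They prove that an infinite PML gives a nilpotent iteration, and they compute the limit of the spectral radius as $N\to\infty$ for a finite PML. Without absorption this limit generically exceeds one for every propagating mode, however good the layer is (Remark 2). Their layers end on a perfect conductor, a choice usually regarded as immaterial. We ask whether it is: *can a finite layer, closed in another way, retain the convergence of the infinite layer for every $N$?*

The answer is yes. We join the two layers of each subdomain into a ring, so that a wave which survives the layers re-enters in its original direction. The joint can carry a phase, and this phase is the same for all modes. Rotating it along the chain makes the truncation errors of different subdomains cancel to all orders.

The closest idea we know is due to Osnabrugge, Benedictus and Vellekoop [11], who reduce wrap-around in a Fourier-based Born series by alternating the offset of the transform. Periodic subdomain solves with explicit wrap-around corrections are used in [9]. Here the phase varies from one subdomain to the next and no correction is applied. The cancellation is related to the observation of Gasymov [7] and Sarnak [12] that complex potentials with one-sided Fourier series can leave the free spectrum unchanged.

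We work at the continuous level, in a homogeneous lossless guide, away from cut-off. The layer enters only through its reflection factor $\varrho<1$, defined in (5). The contributions are the following.

- We compute all powers of the iteration on the infinite guide. They remain bounded for the golden twist, for every finite PML (Theorem 1).
- For a propagating mode, the conducting closure and all rational twists amplify errors exponentially in $N$, apart from exceptional lengths (Proposition 3).
- If $\varrho<1/20$, the parallel method on a PML-terminated guide reaches a given tolerance in $O(N)$ steps, which is the optimal order when a mode propagates. It never amplifies the error by more than a factor $3$ (Theorem 2).
- If $\varrho<1/40$, the double sweep on that guide converges at a rate independent of $N$, without absorption or coarse space (Theorem 3).

We know of no earlier theorem giving convergence of these stationary iterations for all $N$ with a fixed finite layer, no absorption and propagating modes.

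Section 2 recalls the modal description and fixes the norms. Section 3 introduces the algorithm and proves the results. Section 4 discusses their scope.

## 2 Modal amplitudes in a waveguide

Let $S\subset\mathbb R^2$ be a bounded Lipschitz domain and let $k>0$. In scaled units we consider
$$
\nabla\times\mathbf E=\imath k\mathbf H,\qquad \nabla\times\mathbf H=-\imath k\mathbf E\quad\text{in }\mathbb R\times S,\qquad \mathbf E\times\mathbf n=0\quad\text{on }\mathbb R\times\partial S. \tag{1}
$$
The axial variable is $x$, and we denote a solution by its electric field.

We use the classical modal expansion, recalled in [4, Section 2]. The transverse profiles $\mathbf e_i$ of the TE, TM and TEM modes form an orthonormal basis of $L^2(S)^2$. Each has a cut-off value $\lambda_i$, which is respectively a positive Neumann eigenvalue of $S$, a Dirichlet eigenvalue, or zero. We assume $k^2\ne\lambda_i$ for all $i$ and put
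$$
\beta_i=\sqrt{k^2-\lambda_i}\in(0,\infty)\cup\imath(0,\infty).
$$

On a segment $(a,b)\times S$, a solution of finite energy is determined by its transverse components
$$
\mathbf E_\perp=\sum_i(f_i+g_i)\,\mathbf e_i,\qquad \mathbf H_\perp=\sum_i y_i(f_i-g_i)\,\mathbf e_x\times\mathbf e_i, \tag{2}
$$
where
$$
f_i=A_ie^{\imath\beta_i(x-a)},\qquad g_i=B_ie^{\imath\beta_i(b-x)}.
$$
Here $y_i=\beta_i/k$ for TE and TEM modes, and $y_i=k/\beta_i$ for TM modes. We write $\operatorname{tr}\mathbf E=(\mathbf E_\perp,\mathbf H_\perp)$ on a cross-section. Prescribing this trace amounts to prescribing all right-going parts $f_i$ and all left-going parts $g_i$ there.

The modes are orthogonal for the energy $\int|\mathbf E|^2+|\mathbf H|^2$. The right-going and left-going parts of the field therefore have energies
$$
|A|^2:=\sum_i\omega_i|A_i|^2,\qquad |B|^2:=\sum_i\omega_i|B_i|^2 .
$$
By mirror symmetry the weights $\omega_i>0$ are the same in both sums, and they depend on the segment only through its length. We use the norm
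$$
\|\mathbf E\|=\max(|A|,|B|).
$$

**Remark 1.** This norm is equivalent to the energy norm. The energy of mode $i$ on a cross-section is $c_i|f_i+g_i|^2+c_i'|f_i-g_i|^2$, and the ratio of the larger coefficient to the smaller is $(k^2+\lambda_i)/|\beta_i|^2$. The equivalence constants thus depend only on the supremum of this ratio, which is finite.

All coefficients below act diagonally on the modes, and our upper bounds on them are uniform in $i$. We therefore drop the mode index. In estimates, $|A|$ may be read as the modulus of one amplitude or as the norm above.

## 3 Domain decomposition algorithm with twisted layers

As in [4], the subdomains are $\Omega_l=(a_l,b_l)\times S$, with
$$
b_l-a_l=L+2\delta,\qquad b_{l-1}-a_l=\delta,\qquad L,\delta>0 .
$$
To each side of $\Omega_l$ we attach a layer of width $\ell>0$, in which $\partial_x$ is replaced by $(1+\imath\sigma)^{-1}\partial_x$ with $\sigma>0$. Formula (2) holds in the layers with the stretched coordinate. We study the error equations, so all sources vanish.

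**Definition 1 (Local update).** Given solutions $\mathbf E^{l-1}$ and $\mathbf E^{l+1}$ on the neighbouring subdomains, find a solution $\widetilde{\mathbf E}^l$ in $\Omega_l$ and solutions $\mathbf W^-$, $\mathbf W^+$ in the left and right layers such that
$$
\operatorname{tr}(\widetilde{\mathbf E}^l-\mathbf E^{l-1})=\operatorname{tr}\mathbf W^-\ \text{ at }x=a_l,\qquad
\operatorname{tr}(\widetilde{\mathbf E}^l-\mathbf E^{l+1})=\operatorname{tr}\mathbf W^+\ \text{ at }x=b_l. \tag{3}
$$
The problem is completed by one of two closures.

- *Conducting closure:* $\mathbf W^\pm_\perp=0$ on the two outer faces.
- *Twisted closure:* with $t_l=w^l$ for a fixed $w$ of modulus one,
$$
\operatorname{tr}\mathbf W^-\big|_{x=a_l-\ell}=t_l\,\operatorname{tr}\mathbf W^+\big|_{x=b_l+\ell}. \tag{4}
$$

The conducting closure gives the PML transmission condition of [4]. The twisted closure is a Bloch boundary condition on the same extended subdomain. The *golden twist* is $w=e^{2\pi\imath\alpha}$ with $\alpha=(\sqrt5-1)/2$.

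**Definition 2 (Schwarz iterations).** On the *infinite guide*, $l$ runs over $\mathbb Z$. On the *finite guide*, $l=1,\dots,N$ with $N\ge3$. In that case we set $\mathbf E^0=\mathbf E^{N+1}=0$, and $\Omega_1$ and $\Omega_N$ always keep the conducting closure. The *parallel iteration* updates all subdomains simultaneously. The *double sweep* updates them in the order $1,\dots,N$ and then $N,\dots,1$, always using the newest neighbours. The error on $\Omega_l$ after $n$ iterations is denoted by $\mathbf E^{n,l}$.

On the finite guide, the global problem is thus the PML-terminated problem of [4], whichever closure is used in the interior.

### 3.1 Transmission conditions

For each mode define
$$
z=e^{\imath\beta(L+\delta)},\qquad q=e^{\imath\beta(\delta+2\ell(1+\imath\sigma))},\qquad \zeta=qz,\qquad\text{and set}\quad \varrho=\sup_i|q_i| . \tag{5}
$$
We have $|q|=e^{-2\sigma\ell\beta}$ for a propagating mode and $|q|=e^{-(\delta+2\ell)|\beta|}$ for an evanescent one. Hence $|z|\le1$ and $|\zeta|\le|q|\le\varrho<1$. The number $\varrho$ does not depend on $N$.

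**Proposition 1 (Per-mode update).** *Both local problems are uniquely solvable. Let $(A_l,B_l)$ be the amplitudes of $\mathbf E^l$ on $\Omega_l$. The conducting closure gives*
$$
\widetilde A_l+\zeta\widetilde B_l=zA_{l-1}+qB_{l-1},\qquad \widetilde B_l+\zeta\widetilde A_l=zB_{l+1}+qA_{l+1}, \tag{6}
$$
*and the twisted closure gives*
$$
\widetilde A_l=\frac{zA_{l-1}-q\,t_lA_{l+1}}{1-\zeta t_l},\qquad
\widetilde B_l=\frac{zB_{l+1}-q\,\bar t_lB_{l-1}}{1-\zeta\bar t_l}. \tag{7}
$$

*Proof.* By (3), the pairs $(f,g)$ of $\mathbf W^-$ and $\mathbf W^+$ on the inner faces are
$$
\big(\widetilde A_l-zA_{l-1},\ e^{\imath\beta\delta}(z\widetilde B_l-B_{l-1})\big),\qquad
\big(e^{\imath\beta\delta}(z\widetilde A_l-A_{l+1}),\ \widetilde B_l-zB_{l+1}\big).
$$
Crossing a layer in the direction of travel multiplies a wave by $\chi=e^{\imath\beta\ell(1+\imath\sigma)}$, and $q=e^{\imath\beta\delta}\chi^2$. On the outer faces the pairs are therefore
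$$
\chi^{-1}\big(\widetilde A_l-zA_{l-1},\ \zeta\widetilde B_l-qB_{l-1}\big),\qquad
\chi^{-1}\big(\zeta\widetilde A_l-qA_{l+1},\ \widetilde B_l-zB_{l+1}\big).
$$
The conducting closure requires each pair to have sum zero, which is (6). The twisted closure requires the first pair to be $t_l$ times the second, which is (7). Since $|\zeta|\le\varrho<1$, both systems are solvable with bounds uniform in the mode.

Every wave entering a layer, through either face, carries the factor $e^{\imath\beta\delta}$. This factor decays exponentially in $\sqrt{\lambda_i}$, so $\mathbf W^\pm$ have finite energy. ∎

In (7) the two directions decouple. The reversal $l\mapsto-l$, or $l\mapsto N+1-l$, turns the equation for $B$ into the equation for $A$, with phases that still satisfy
$$
|t_l|=1,\qquad t_{l+1}=wt_l . \tag{8}
$$
The stability and convergence proofs use only (8).

### 3.2 Analysis of the parallel algorithm

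#### 3.2.1 From the modal recurrence to an explicit kernel

Let $G$ be the operator $A\mapsto\widetilde A$ of (7) on the infinite guide. The Gaussian binomial coefficients are given by
$$
\prod_{p=0}^{n-1}(1-\xi w^p)=\sum_{j=0}^n\binom nj_{\!w}w^{j(j-1)/2}(-\xi)^j, \tag{9}
$$
and they satisfy the two Pascal rules
$$
\binom{n+1}{j}_{\!w}=w^j\binom nj_{\!w}+\binom n{j-1}_{\!w}=\binom nj_{\!w}+w^{n+1-j}\binom n{j-1}_{\!w}. \tag{10}
$$
The operator $G$ is closely related to the difference operator of the continuous $q$-Hermite polynomials [8, Section 3.26]. The next identity is of a classical type in that theory, and we prove it directly.

**Proposition 2 (Powers of the iteration).** *Under (8), $(G^nA)_l=\sum_{j=0}^nc_{n,j}(l)\,A_{l-n+2j}$, where*
$$
c_{n,j}(l)=\binom nj_{\!w}\,w^{j(j-1)/2-j(n-j)}\,z^{n-j}(-qt_l)^j\,
\frac{1-\zeta t_{l-n+2j}}{\prod_{p=j-n}^{j}(1-\zeta t_{l+p})}. \tag{11}
$$

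*Proof.* The case $n=0$ is clear. From $G^{n+1}=G^nG$ we obtain
$$
c_{n+1,j}=\frac{z\,c_{n,j}}{1-\zeta t_{l-n+2j}}-\frac{q\,t_{l-n+2j-2}\,c_{n,j-1}}{1-\zeta t_{l-n+2j-2}},
$$
where coefficients with an index out of range are zero. Insert (11) and take out the common factor
$$
\frac{w^{j(j-1)/2-j(n+1-j)}\,z^{n+1-j}(-qt_l)^j}{\prod_{p=j-n-1}^{j}(1-\zeta t_{l+p})}.
$$
With $\xi=\zeta t_l$, what remains is
$$
w^j\binom nj_{\!w}(1-\xi w^{j-n-1})+\binom n{j-1}_{\!w}(1-\xi w^j).
$$
By (10), this equals $\binom{n+1}j_w(1-\xi w^{2j-n-1})$. ∎

#### 3.2.2 Periodic closures and error growth

**Proposition 3 (Exponential amplification).** *Consider a propagating mode, and suppose that one of the following holds:*

*(a) the closure is conducting and $\operatorname{Im}z\,\operatorname{Im}q\ne0$;*

*(b) the closure is twisted, $w$ is a primitive $m$-th root of unity with $m\ge1$, and $\zeta^m\notin(-\infty,0)$.*

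*Then the parallel iteration on the infinite guide is not power bounded. On the finite guide, some errors are amplified by a factor exponential in $N$.*

*Proof.* (a) By (6), the constant sequences $(A_l,B_l)=(1,\pm1)$ are eigenvectors with eigenvalues $(z\pm q)/(1\pm qz)$. Since $|z|=1$,
$$
|z\pm q|^2-|1\pm qz|^2=\pm4\operatorname{Im}z\,\operatorname{Im}q .
$$
One of the two eigenvalues therefore has modulus greater than one.

(b) For $n=m$, the left side of (9) is $1-\xi^m$. Only $j=0$ and $j=m$ survive in (11), and
$$
(G^mA)_l=\frac{z^mA_{l-m}-q^mA_{l+m}}{1-\zeta^m}. \tag{12}
$$
For a suitable real $\vartheta$, the sequence $e^{\imath\vartheta l}$ is an eigenvector of $G^m$ whose eigenvalue has modulus $(1+|\zeta|^m)/|1-\zeta^m|>1$.

On the finite guide, the middle subdomain does not feel the ends during the first $\lfloor N/2\rfloor-1$ steps. Restricting these eigenvectors proves the last assertion. ∎

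**Remark 2.** The theorem on the limiting convergence factor in [4] states that the modal spectral radius for the conducting closure tends to $\max|a\pm b|$ as $N\to\infty$, provided $ab\ne0$. In our notation, $a=q(1-z^2)/(1-\zeta^2)$ and $b=z(1-q^2)/(1-\zeta^2)$, so $b\pm a=(z\pm q)/(1\pm qz)$. In case (a), the iteration therefore diverges for all large $N$.

Formula (12) shows that a twist of period $m$ replaces the truncation factor $\zeta$ by $\zeta^m$. This suggests using a twist that never repeats.

#### 3.2.3 The golden twist and stability

From now on $w$ is the golden twist. For $0\le r<1$ put $\Phi(r)=\exp\frac{3r}{2(1-r)}$.

**Lemma 1 (Cancellation along the chain).** *Let $I$ be any finite set of consecutive integers. Then*
$$
\Big|\sum_{p\in I}w^{mp}\Big|\le\frac{3m}2\le2^m\qquad(m\ge1). \tag{13}
$$
*For $0<r<1$ and $|\xi|\le r$,*
$$
\Big|\prod_{p\in I}(1-\xi w^p)\Big|^{\pm1}\le\Phi(r),\qquad \Big|\binom nj_{\!w}\Big|\le\min\{2^j,\ \Phi(r)r^{-j}\}. \tag{14}
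$$
*If $r<1/2$, the first bound in (14) also holds with $1/(1-2r)$ in place of $\Phi(r)$.*

*Proof.* Let $h$ be the integer nearest to $m\alpha$, and let $\alpha'=\alpha-\sqrt5$ be the other root of $X^2+X-1$. Then
$$
1\le|h^2+hm-m^2|=|h-m\alpha|\,|h-m\alpha'|\le3m\,|h-m\alpha| .
$$
Hence $|1-w^m|\ge4|h-m\alpha|\ge4/(3m)$, and summing the geometric series gives (13).

The bounds on the product follow from
$$
\prod_{p\in I}(1-\xi w^p)=\exp\Big(-\sum_{m\ge1}\frac{\xi^m}{m}\sum_{p\in I}w^{mp}\Big).
$$
This power series is dominated coefficientwise by $\exp\sum_m(2\xi)^m/m=1/(1-2\xi)$, so (9) gives the bound $2^j$. Cauchy's estimate applied to (9) gives the bound $\Phi(r)r^{-j}$. ∎

**Theorem 1 (Stability for every PML).** *On the infinite guide with the golden twist, for any $\sigma,\ell>0$, the parallel iteration satisfies*
$$
\|\mathbf E^{n,l}\|\le C\sum_{j=0}^n\varrho^{j/2}\max\big(\|\mathbf E^{0,l-n+2j}\|,\ \|\mathbf E^{0,l+n-2j}\|\big),\qquad C=2\,\Phi(\varrho)\,\Phi(\sqrt\varrho).
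$$
*In particular,*
$$
\sup_{n,l}\|\mathbf E^{n,l}\|\le\frac{C}{1-\sqrt\varrho}\,\sup_l\|\mathbf E^{0,l}\| .
$$
*An initial error supported in finitely many subdomains decays like $O(\varrho^{n/4})$ in each fixed subdomain.*

*Proof.* In (11), the fraction is at most $2\Phi(\varrho)$ in modulus. By (14) with $r=\sqrt\varrho$, the binomial coefficient is at most $\Phi(\sqrt\varrho)\varrho^{-j/2}$. Thus $|c_{n,j}|\le C\varrho^{j/2}$, and the same holds for $B$ after reversal. For a finitely supported initial error and fixed $l$, only indices $j=n/2+O(1)$ contribute. ∎

Transparent conditions correspond to keeping only the term $j=0$, with $\zeta=0$. With the golden twist, an error still advances by one subdomain per step. It merely acquires a tail that decays exponentially behind the front, uniformly in $n$.

#### 3.2.4 Finite guides and approximate nilpotency

Write $X_l=(A_l,B_l)^{\top}$ and $|X_l|=\max(|A_l|,|B_l|)$. On the finite guide the update is $\widetilde X_l=P_lX_{l-1}+Q_lX_{l+1}$. For $2\le l\le N-1$, the matrices $P_l$ and $Q_l$ are diagonal and given by (7). At the ends, $P_1=Q_N=0$, and (6) gives
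$$
Q_1=\frac1{1-\zeta^2}\begin{pmatrix}-\zeta q&-\zeta z\\ q&z\end{pmatrix},\qquad
P_N=\frac1{1-\zeta^2}\begin{pmatrix}z&q\\-\zeta z&-\zeta q\end{pmatrix}. \tag{15}
$$

**Theorem 2 (Convergence for all $N$).** *Assume $\varrho<1/20$ and use the golden twist. For every $N\ge3$, the parallel error $M_n=\max_l\|\mathbf E^{n,l}\|$ satisfies*
$$
M_n\le3\,\min\Big\{1,\ (20\varrho)^{\frac n{N+1}-1}\Big\}\,M_0\qquad(n\ge0).
$$

*Proof.* Fix $\theta\in[20\varrho,1]$ and put $\Theta_n=\theta^{n/(N+1)-1}M_0$. We prove $M_n\le3\Theta_n$ by induction on $n$, the case $n=0$ being clear. The choices $\theta=1$ and $\theta=20\varrho$ then give the theorem. By reversal it suffices to estimate $A$.

**Kernel bounds.** Proposition 2 and Lemma 1 give
$$
|c_{n,j}|\le\kappa_j:=\frac{1+\varrho}{1-2\varrho}\,(2\varrho)^j .
$$
The prefactor is at most $7/6$, and $2\varrho/\sqrt\theta\le\sqrt{\varrho/5}\le1/10$. Hence
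$$
\sum_{j\ge0}\kappa_j\theta^{-j/2}\le1.3,\qquad\sum_{j\ge1}\kappa_j\theta^{-j/2}\le0.13 . \tag{16}
$$

**The ends as sources.** Extend $A^n$ by zero to $\mathbb Z$ and set $d^n=A^{n+1}-GA^n$. This sequence is supported in $\{0,1,N,N+1\}$. By (7) and (15),
$$
|d^n_0|\le\frac{\varrho M_n}{1-\varrho},\qquad |d_1^n|\le\frac{2\varrho M_n}{1-\varrho},\qquad |d^n_N|\le\frac{2\varrho M_n}{(1-\varrho)^2},\qquad |d^n_{N+1}|\le\frac{M_n}{1-\varrho}.
$$
For the third bound we used
$$
d_N^n=\frac{\zeta(\zeta-t_N)\,zA^n_{N-1}}{(1-\zeta^2)(1-\zeta t_N)}+\frac{qB^n_{N-1}}{1-\zeta^2}.
$$
The first three bounds add up to at most $5.4\,\varrho M_n$, and the fourth is at most $\frac{20}{19}M_n$.

**Induction step.** We have
$$
A^n=G^nA^0+\sum_{p=0}^{n-1}G^pd^{\,n-1-p}.
$$
The $(l,m)$ entry of $G^p$ vanishes unless $p=l-m+2j$ with $0\le j\le p$, and it is then bounded by $\kappa_j$. Fix $1\le l\le N$ and recall that $N+1\ge4$. There are three kinds of contribution.

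- In $(G^nA^0)_l$, only indices $j$ with $n\le N-1+2j$ occur. For these, $M_0\le\theta^{-j/2}\Theta_n$.
- For a source at $m\in\{0,1,N\}$, we have $p+1\le N+1+2j$. The induction hypothesis gives $M_{n-1-p}\le3\theta^{-1-j/2}\Theta_n$.
- For the source at $m=N+1$, we have $j\ge m-l\ge1$ and $p+1\le2j$. Hence $M_{n-1-p}\le3\theta^{-j/2}\Theta_n$.

For given $m$, each $j$ corresponds to at most one $p$. Using (16) and $\varrho/\theta\le1/20$, we conclude that
$$
|A^n_l|\le\Big[1.3+3\Big(\frac{5.4}{20}\cdot1.3+\frac{20}{19}\cdot0.13\Big)\Big]\Theta_n\le3\Theta_n. \qquad ∎
$$

The error is thus reduced by a factor $\tau\in(0,1)$ once
$$
n\ge(N+1)\Big(1+\frac{\log(3/\tau)}{\log(1/(20\varrho))}\Big).
$$
The order $N$ cannot be improved when a mode propagates. Indeed, an error equal to one travelling wave along the whole guide is unchanged in the middle subdomain during the first $\lfloor N/2\rfloor-1$ steps.

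**Remark 3 (Other end conditions).** Suppose that the two physical ends instead impose $\widetilde A_1=-r\widetilde B_1$ and $\widetilde B_N=-r\widetilde A_N$, with $r_*=\sup_i|r_i|<1$. The impedance condition is an example. Then $|d_1^n|\le(r_*+O(\varrho))M_n$, while the other three sources keep their orders of magnitude. For fixed $\theta\in(r_*,1)$, the two sums in (16) are $1+O(\varrho)$ and $O(\varrho)$. The induction therefore closes with a larger constant when $\varrho$ is small in terms of $r_*$ and $\theta$. It gives $M_n\le C\theta^{n/(N+1)}M_0$ with $C$ independent of $N$.

### 3.3 Double sweep and weak scalability

Define $(\mathsf PX)_l=P_lX_{l-1}$ and $(\mathsf QX)_l=Q_lX_{l+1}$. The parallel iteration is $T=\mathsf P+\mathsf Q$, and the double sweep is
$$
\Sigma=(I-\mathsf Q)^{-1}\mathsf P(I-\mathsf P)^{-1}\mathsf Q=\mathsf M^{-1}\mathsf P\mathsf Q,\qquad \mathsf M=(I-\mathsf P)(I-\mathsf Q).
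$$
We use the norms $\|X\|_\infty=\max_l|X_l|$ and $\|X\|_1=\sum_l|X_l|$. The initial residual $R=(I-T)X^0$ is the change that one parallel step would make to the initial guess.

**Theorem 3 (Weak scalability without absorption).** *Assume $\varrho<1/40$ and use the golden twist. For every $N\ge3$, the spectral radius of $\Sigma$ is at most $40\varrho$, and the error after $n$ double sweeps satisfies*
$$
\max_l\|\mathbf E^{n,l}\|\le\frac{3\,(40\varrho)^n}{1-40\varrho}\,\|R\|_1 .
$$

For a wave sent in through one end and a zero initial guess, $R$ is supported in one subdomain and its norm does not depend on $N$. The number of double sweeps needed for a given accuracy is then bounded independently of $N$.

*Proof.* Let $|\mu|\le1/(40\varrho)$ and $\nu=1-\mu$, so that $|\nu|\varrho\le1/20$. Set
$$
K(\mu)=\mathsf M(I-\mu\Sigma)=I-T+\nu\,\mathsf P\mathsf Q .
$$
The operator $\mathsf P\mathsf Q$ is block diagonal, with first block zero and the other blocks equal to $P_lQ_{l-1}$. We shall prove that
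$$
K(\mu)X=F\quad\Longrightarrow\quad\|X\|_\infty\le3\|F\|_1 . \tag{17}
$$

**A Riccati equation in the phase.** Let $\phi(t)=\zeta t/(w-\zeta t)$. On the disc $|t|<4$ we have $|\zeta t|\le1/10$ and $|\nu\phi(t)|\le2/9$. Consider the equation
$$
u(t)=\nu\phi(t)-\zeta t\,\frac{u(wt)}{1-u(wt)} \tag{18}
$$
among analytic functions on this disc with $u(0)=0$ and $\sup|u|\le1/3$. The right side preserves this set, since $\frac29+\frac1{20}<\frac13$. It is a contraction with constant $\frac1{10}\cdot\frac94$, so (18) has a solution.

Put $u_l=u(t_l)$. The Schwarz lemma gives $|u_l|\le1/12$. The function $\log(1-u)$ vanishes at $0$, and its $m$-th Taylor coefficient is at most $4^{-m}\log\frac32$ in modulus. By (13), for every set $I$ of consecutive integers,
$$
\prod_{l\in I}|1-u_l|^{-1}\le\exp\Big(\log\tfrac32\sum_{m\ge1}\tfrac{3m}{2}\,4^{-m}\Big)=\big(\tfrac32\big)^{2/3}<1.32 . \tag{19}
$$

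**Factorization.** Define $h_1=A_1$, $h_N=(1-u_N)A_N-zA_{N-1}$, and
$$
h_l=\big(1-\zeta t_l-\nu\phi(t_l)\big)A_l-zA_{l-1}+qt_lA_{l+1}\qquad(2\le l\le N-1).
$$
For $2\le l\le N$, let $Y_l=(1-u_l)A_l-zA_{l-1}$. Then $Y_N=h_N$, and (18) gives
$$
Y_l+\frac{qt_l}{1-u_{l+1}}\,Y_{l+1}=h_l\qquad(2\le l\le N-1).
$$
Therefore
$$
\sum_{l\ge2}|Y_l|\le\Big(1-\frac{12}{11}\varrho\Big)^{-1}\sum_{l\ge2}|h_l|\le1.03\sum_{l\ge2}|h_l| .
$$
Solving $A_l=(zA_{l-1}+Y_l)/(1-u_l)$ from left to right and using (19), we obtain
$$
\max_l|A_l|\le1.36\sum_{l=1}^N|h_l| . \tag{20}
$$

**The exceptional rows.** A superscript $A$ denotes the first component. For $3\le l\le N-1$, the equation $K(\mu)X=F$ says exactly that $h_l=(1-\zeta t_l)F^A_l$. The remaining rows give
$$
\begin{aligned}
h_1&=F_1^A+(Q_1X_2)^A,\\
h_2&=(1-\zeta t_2)\big(F_2-\nu P_2Q_1X_2\big)^A-\nu\phi(t_2)A_2,\\
h_N&=F_N^A+\frac{\zeta^2zA_{N-1}+qB_{N-1}}{1-\zeta^2}-u_NA_N-\nu\,(P_NQ_{N-1}X_N)^A .
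\end{aligned}
$$
By (7) and (15), the maximum row sums of $P_2Q_1$ and $P_NQ_{N-1}$ are at most $\varrho/(1-\varrho)^2$ and $2\varrho/(1-\varrho)^2$. Also $|\phi(t_2)|\le\varrho/(1-\varrho)$. Consequently,
$$
\sum_l|h_l|\le(1+\varrho)\|F\|_1+\Big(\frac{2\varrho}{1-\varrho}+\frac1{12}+\frac{4|\nu|\varrho}{(1-\varrho)^2}\Big)\|X\|_\infty
\le1.025\,\|F\|_1+0.35\,\|X\|_\infty . \tag{21}
$$

For $B$ we reverse the order of the subdomains. The function $\phi$ becomes $\zeta t/(1-\zeta wt)$, which obeys the same bounds. The blocks $P_2Q_1$ and $P_NQ_{N-1}$ now occur in rows $N-1$ and $1$, where they contribute the same amounts as before. Thus (20) and (21) hold for $B$ as well, and
$$
\|X\|_\infty\le1.4\,\|F\|_1+0.48\,\|X\|_\infty .
$$
This proves (17).

**Conclusion.** Applied to a single mode, (17) shows that the $2N\times2N$ matrix $K(\mu)$ is invertible, with a bound uniform in the mode. So $K(\mu)$ is boundedly invertible for $|\mu|\le1/(40\varrho)$, which gives the bound on the spectral radius. Cauchy's estimate for
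$$
K(\mu)^{-1}=\sum_{p\ge0}\mu^p\,\Sigma^p\mathsf M^{-1}
$$
yields $\|\Sigma^p\mathsf M^{-1}F\|_\infty\le3(40\varrho)^p\|F\|_1$. Finally, $R=K(1)X^0$, and hence
$$
\Sigma^nX^0=\sum_{p\ge n}\Sigma^p\mathsf M^{-1}R .
$$
Summing the geometric series completes the proof. ∎

## 4 Interpretation and limitations

**Interpretation.** With identical conducting closures, each subdomain commits the same small error, and these errors accumulate along the chain. The ring closure makes the local error an analytic function of a phase that can be chosen freely. In the Taylor expansion of this function, the constant term corresponds to the transparent condition. Every other term oscillates along the chain and has bounded sums, by (13). The limit $N\to\infty$ then no longer requires a better layer.

**Size of the layers.** The hypothesis of Theorem 2 reads $2\sigma\ell\beta_i>\log20$ for propagating modes and $(\delta+2\ell)|\beta_i|>\log20$ for evanescent modes. For Theorem 3, replace $20$ by $40$. The frequency and the cross-section enter the estimates only through $\varrho$ and the norm equivalence of Remark 1. Both deteriorate near cut-off.

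**Limitations.** The thresholds $1/20$ and $1/40$ are not optimized. We prove stability for every $\varrho<1$ only on the infinite guide. The double sweep is sequential, so Theorem 3 bounds the number of solves per subdomain and not the parallel time. All results concern the continuous problem, and we report no numerical experiments. A standard finite element discretization produces some back-scattering inside the layers, which the present analysis does not cover.
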